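# What Nonparametric Gaussian Mixtures Learn in the Contextual Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric Thompson sampling models each arm of a contextual bandit as a Dirichlet process mixture of linear Gaussian regressions, in order to cope with unknown reward distributions. We ask whether it learns an expected reward that is exactly linear in the context, as least squares does under any bounded noise. We show that it need not, and we determine what it learns instead. With finitely many contexts and reward values, the posterior concentrates on the maximizers of a modified mixture likelihood in which every weight is raised to the power $3/2$. The resulting bias appears even with one free coefficient per context, and under arbitrarily fine rounding of a continuous reward. With finitely many reward values and continuous contexts, every slope tends to zero. For bounded reward densities on a finite context set with an intercept, linear means are always learned if and only if the contexts are linearly independent. Consequently, the policy can play the worse of two arms in almost all rounds of a bandit with smooth rewards and linear means. With a centered diagonal prior, it also has linear regret on every two-armed, two-segment click bandit with distinct arms, even under vanishing forced exploration.

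## 1 Introduction

A contextual bandit agent observes side information, chooses an arm, and sees only that arm's reward. Thompson sampling makes this choice by acting on a draw from a posterior. With a linear Gaussian model, the draw is centered at a ridge regression estimate. That estimate converges to the true coefficient whenever the expected reward is linear, the noise is bounded and the design is nondegenerate.

Urteaga and Wiggins [2022] replace the single regression by a Dirichlet process (DP) mixture of regressions. Their policy, Nonparametric TS, is designed to remove the choice of a reward distribution. Its expected reward is still linear in the context, and its model contains the linear Gaussian one. It is therefore natural to ask whether it keeps the guarantee of the simpler model: *if the expected reward is linear, does Nonparametric TS learn it?*

We answer this question with four results.

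1. **A three-halves law.** We identify the large-sample behavior of the posterior on discrete data, uniformly over all samples (Theorem 3.1). The limit is not a maximum likelihood fit, and it depends on the prior.
2. **Loss of the context.** With discrete rewards and continuous contexts, the prediction tends to the overall mean reward, whatever the true dependence on the context (Theorem 3.3).
3. **A sharp condition for continuous rewards.** Linear independence of the contexts is necessary and sufficient for learning all linear means (Theorem 3.4).
4. **Linear regret.** The errors persist when the policy collects its own data (Theorems 4.1 and 4.2). Weighting the components by precision, in place of size, removes the bias (Proposition 3.5).

Section 2 describes the policy and earlier work. Section 3 states the limits, Section 4 evaluates regret in two scenarios, and Section 5 concludes. The proofs are in the Appendix.

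## 2 Background

### 2.1 Contextual bandits and Nonparametric TS

**Regret.** In round $t$ the agent sees $x_t\in\mathbb R^d$, plays $a_t\in\mathcal A$ and receives $y_t$. In all our bandits the expected reward of arm $a$ is $x^\top\theta_a$, and
$$R_T=\mathbb E\sum_{t\le T}\Big(\max_a x_t^\top\theta_a-x_t^\top\theta_{a_t}\Big).$$
The contexts *have an intercept* if some vector $\mathbf 1$ satisfies $x^\top\mathbf 1=1$ for all of them. One-hot contexts $e_1,\dots,e_d$ are an example.

**The per-arm model.** We omit the arm index. The model is
$$f_G(y\mid x)=\int \mathcal N(y\mid x^\top w,\sigma^2)\,G(dw,d\sigma),\qquad G\sim \mathrm{DP}(\gamma,G_0).$$
Under $G_0$, $\sigma^2$ is inverse-gamma$(\alpha,\beta)$ and $w\mid\sigma\sim\mathcal N(U_0,\sigma^2V_0)$. Unless stated otherwise, $\alpha,\beta,\gamma>0$, $U_0$ and $V_0\succ0$ are arbitrary. Put
$$b(w)=2\beta+(w-U_0)^\top V_0^{-1}(w-U_0).$$
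For a set $C$ of $m$ observations, let
$$A_C=\sum_{i\in C}x_ix_i^\top,\qquad b_C=\min_w\Big\{b(w)+\sum_{i\in C}(y_i-x_i^\top w)^2\Big\},$$
and let $U_C$ be the minimizer. By conjugacy, the posterior probability of a partition $z$ of $n$ observations into clusters is proportional to
$$\prod_{C\in z}\gamma\,(m-1)!\;\frac{(2\beta)^\alpha\,\Gamma(\alpha+m/2)}{\pi^{m/2}\,\Gamma(\alpha)\det(I+V_0A_C)^{1/2}\,b_C^{\alpha+m/2}},\qquad m=|C|. \tag{1}$$
Given $z$, the clusters are independent, $\sigma_C^2$ is inverse-gamma$(\alpha+m/2,b_C/2)$, and $w_C\mid\sigma_C\sim\mathcal N(U_C,\sigma_C^2(A_C+V_0^{-1})^{-1})$.

**The policy.** After an arm is played, its partition is redrawn from (1). This corresponds to running the Gibbs sampler to convergence. In each round, every arm draws its $w_C$ and a fresh $w_{\rm new}$ from $G_0$, and forms
$$\tilde w=\frac{\sum_{C\in z}|C|\,w_C+\gamma\, w_{\rm new}}{n+\gamma}. \tag{2}$$
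The arm with the largest $x_t^\top\tilde w$ is played.

**Related policies.** Without contexts, Dirichlet weights on the observed rewards yield strong regret guarantees [Riou and Honda, 2020; Baudry et al., 2021; Vashishtha and Maillard, 2025]. Thompson sampling can fail through approximate inference [Phan et al., 2019], or through variance mismatch in high dimension [Hamidi and Bayati, 2020]. The failures below occur with exact inference in dimension two.

### 2.2 Bayesian nonparametric mixtures under misspecification

**Dependent mixtures.** The model above is the linear dependent DP of De Iorio et al. [2004], whose weights do not depend on the context. Consistency is known for richer conditional mixtures [Pati et al., 2013]. Recent work describes the posterior clustering of DP mixtures on data from a finite mixture [Ascolani, 2026].

**Misspecification.** Under regularity conditions, a misspecified posterior approaches a Kullback–Leibler projection [Berk, 1966; Kleijn and van der Vaart, 2006]. It is known that a non-Gaussian likelihood can lose the robustness of least squares [Gourieroux et al., 1984; Müller, 2013], and that continuous models can misbehave on tied data [Fernández and Steel, 1998]. Projection theorems do not cover discrete rewards here, since the likelihood is unbounded as $\sigma\to0$. We know of no earlier identification of the limit in that case, nor of the condition in Theorem 3.4.

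## 3 The large-sample limit of Nonparametric TS

### 3.1 Discrete rewards and finitely many contexts

Let the contexts lie in a finite set $\mathcal X\subset\mathbb R^d\setminus\{0\}$ and the rewards in a finite set $\mathcal Y$. A *cell* is a pair $(x,y)\in\mathcal X\times\mathcal Y$, and $w$ *fits* it if $x^\top w=y$. A set $S$ of cells is *feasible* if some $w$ fits all of them. In that case $w_S$ denotes the minimizer of $b$ among such $w$.

Let $\mathcal W$ be the finite set of all $w_S$. For a law $P$ on cells and a probability vector $q$ on $\mathcal W$, define
$$F_P(q)=\sum_{x,y}P(x,y)\log\sum_{w\in\mathcal W:\ x^\top w=y}\frac{q_w^{3/2}}{\sqrt{b(w)}},\qquad F_P^*=\max_qF_P(q), \tag{3}$$
with $0\log0=0$. Write $\mu(q)=\sum_wq_w\,w$.

**Theorem 3.1.** *For every $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. Take any sample of size $n\ge n_0$, with empirical law $P_n$. With posterior probability at least $1-e^{-cn}$, the partition $z$ admits a $q$ such that*
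$$F_{P_n}(q)\ge F^*_{P_n}-\epsilon\qquad\text{and}\qquad \mathbb P\big(|\tilde w-\mu(q)|>\epsilon\mid z\big)\le\epsilon .$$
*In particular, if $P_n\to P$, the distance from $\tilde w$ to $\{\mu(q):F_P(q)=F_P^*\}$ tends to zero in probability.*

The theorem assumes nothing about how the sample was collected, so it applies to bandit data.

The exponent has a simple origin. A cluster of $qn$ exactly fitted observations has posterior variance close to $b(w)/(qn)$. Its density at its own observations is therefore proportional to $\sqrt{q/b(w)}$, and this multiplies the usual mixture weight $q$. With a single context, the maximizer of (3) still reproduces the reward law. Two contexts are enough to break this.

**Corollary 3.2.** *Let $U_0=0$, $V_0=I$ and $\beta=1$. Let the data be i.i.d., with equally likely contexts $e_1,e_2$.*

*(i) Let the rewards be Bernoulli, with means $p_1,p_2>0$ and $1/9\le p_1/p_2\le9$. If $p_1+p_2$ is below an absolute constant, both coordinates of $\tilde w$ tend in probability to $(p_1+p_2)/2$.*

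*(ii) Let $y=100\cdot\mathbb 1\{x=e_1\}+\xi$, where $\xi$ is independent of $x$ and has any finitely supported, centered law on $[-1,1]$. Then $\mathbb P(e_1^\top\tilde w\le80)\to1$.*

In both cases the truth is a mixture of noiseless regressions, and every context has its own coefficient. In (ii), uniform noise would give a consistent estimate, by Theorem 3.4. Rounding that noise to any precision produces an asymptotic error of at least 20%.

### 3.2 Discrete rewards and continuous contexts

**Theorem 3.3.** *Let the data be i.i.d., with finitely many reward values. Suppose the contexts are bounded, have an intercept, and fall in each proper subspace of $\mathbb R^d$ with probability zero. Then $\tilde w\to\mathbb E[y]\,\mathbf 1$ in probability.*

The posterior explains each reward value by flat components. The dependence on the context would then have to be carried by the weights, which the model does not allow.

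### 3.3 Continuous rewards

Call a finite context set $\mathcal X$ *safe* if the following holds for every i.i.d. law with contexts in $\mathcal X$, bounded reward densities of bounded support, and $\mathbb E[y\mid x]=x^\top\theta$. At each context of positive probability, $x^\top\tilde w\to x^\top\theta$ in probability.

**Theorem 3.4.** *A finite context set with an intercept is safe if and only if its elements are linearly independent. Otherwise, convergence fails for a law with infinitely differentiable reward densities and $\theta=0$.*

Thus the guarantee holds exactly when linearity places no restriction on the means. Three values of a single covariate are already unsafe.

### 3.4 Precision-weighted sampling

Let $A=\sum_CA_C$, and replace (2) by
$$w^\dagger=U_0+(A+V_0^{-1})^{-1}\sum_{C\in z}(A_C+V_0^{-1})(w_C-U_0). \tag{4}$$
This adapts the precision weighting of consensus Monte Carlo [Scott et al., 2016].

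**Proposition 3.5.** *Let $\alpha>1/2$, and consider a bandit with bounded contexts, bounded rewards and linear means. There is a constant $K$ such that, however the actions and partitions are chosen, each arm satisfies in round $t$*
$$\mathbb E\big[|w^\dagger-\theta_a|^2\,\mathbb 1\{\lambda_{\min}(A)\ge\lambda\}\big]\le Kt/\lambda^2\qquad\text{for all }\lambda>0 .$$

## 4 Evaluation

We evaluate regret analytically in two scenarios.

### 4.1 Smooth bimodal rewards

**Scenario A.** The context is $x=\zeta\,(1,u)$, where $\zeta$ is a fair sign and $u$ is independent and uniform on $\{\pm\frac12,\pm1\}$. Arm $a\in\{+1,-1\}$ pays
$$y=\zeta\,(-au+4\xi+s\,\xi'),\qquad \mathbb P(\xi=\pm1\mid x)=\tfrac12(1\pm au/2).$$
Here $s>0$, and $\xi'$ is independent noise with a smooth symmetric density supported on $[-1,1]$. The expected reward is $x^\top\theta_a$, with $\theta_a=(0,a)$.

**Theorem 4.1.** *For every $\delta>0$ and all sufficiently small $s$, Nonparametric TS satisfies*
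$$\liminf_{t\to\infty}\mathbb P(a_t\text{ is the worse arm})\ge1-\delta .$$
*With (4), $\alpha>1/2$ and random tie-breaking, $R_T=O(\log T)$.*

The context moves the locations of the two modes in one direction and their probabilities in the other. The policy learns only the first effect.

Urteaga and Wiggins [2022, Theorem 3.2] state a regret bound of order $\sqrt T$, up to logarithms, under regularity conditions on the reward densities. Theorem 4.1 shows that smoothness, bounded support and linear means do not suffice for such a bound. It does not concern rewards drawn from the mixture model itself.

### 4.2 Click rewards

**Scenario B.** The contexts are i.i.d. on $\{e_1,\dots,e_d\}$, each with positive probability, and $2\le|\mathcal A|\le d$. All rewards are Bernoulli with means in $(0,1)$. The prior has $U_0=0$ and diagonal $V_0$. In round $t$, the policy is overridden by a uniformly random arm with probability $\eta_t$. The sequence $\eta_t\to0$ is deterministic and may be identically zero.

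**Theorem 4.2.** *Let $\varphi$ be any surjection from contexts to arms. With positive probability, the fraction of rounds in which Nonparametric TS plays $\varphi(x_t)$ tends to one. Hence $\liminf R_T/T>0$ unless all arms are identical. With (4), $\alpha>1/2$ and $\eta_t=t^{-1/3}$, $R_T=O(T^{2/3})$.*

Data from the contexts where an arm is usually played drive its other predictions to zero. A sublinear number of exploratory rewards cannot change the limit of (3). Each $\varphi$ is therefore self-confirming, in the spirit of Esponda and Pouzo [2016].

## 5 Conclusion

A Dirichlet process mixture of regressions can lose a guarantee that a single regression has. We have identified its limit on discrete rewards, characterized the safe context sets for continuous rewards, and shown that both errors lead to linear regret.

The results are asymptotic, and all except Proposition 3.5 and its consequences assume exact posterior draws. We have not quantified the sample size at which fine rounding begins to matter. The variant (4) restores consistency by centering at ridge regression, so its point estimate no longer uses the shape of the reward distribution.

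## A Preliminary estimates

Contexts and rewards are bounded throughout. Constants $K,c>0$ may change between lines, and never depend on $n$ or the partition. Put $\bar w=\sum_C|C|w_C/n$. Since $w_{\rm new}$ has a fixed law, it suffices to prove the limits for $\bar w$.

**Lemma A.1.** *For every cluster, $2\beta\le b_C\le K|C|$ and*
$$\mathbb E\big[\sigma_C^{1+\alpha}+|w_C-U_C|^{1+\alpha}\big]\le K(b_C/|C|)^{(1+\alpha)/2}.$$
*Also $|U_C|\le K\sqrt{b_C}$. If the context set is finite, then $|U_C|\le K$.*

*Proof.* Evaluating the objective at $U_0$ bounds $b_C$ above. The inequality $b(U_C)\le b_C$ gives the lower bound and $|U_C|\le K\sqrt{b_C}$. The moment bound follows from the inverse-gamma moment formula and $(A_C+V_0^{-1})^{-1}\preceq V_0$.

For the last claim, $U_C$ solves a weighted least squares problem. Its rows are the distinct contexts, with their average rewards as targets, together with the rows of $V_0^{-1/2}$. By Cramer's rule and the Cauchy–Binet formula (Jacobi's identity), it is a convex combination of the solutions of the nonsingular $d\times d$ subsystems. These have finitely many possible matrices and bounded right-hand sides. ∎

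Divide (1) by $\sqrt{n/(2\pi e)}$ for each observation. By Stirling's formula and Lemma A.1, the posterior is proportional to
$$W(z)=\prod_{C\in z}\omega(C)\,(m-1)!\Big(\frac{m}{n\,b_C}\Big)^{m/2},\qquad K^{-1}m^{-k}\le\omega(C)\le Km^{k}, \tag{5}$$
for a fixed integer $k$. For every constant $K'$, uniformly in $N\le n$,
$$\sum_{z\text{ partition of }\{1,\dots,N\}}\ \prod_{C\in z}K'm^k(m-1)!\le N!\,e^{o(n)}. \tag{6}$$
Indeed, the left side is $N!$ times the coefficient of $t^N$ in $\exp(K'\sum_m m^{k-1}t^m)$, and this series converges for every $t<1$.

**Lemma A.2.** *If $P_n\to P$, $q_n\to q$ and $F_{P_n}^*-F_{P_n}(q_n)\to0$, then $q$ maximizes $F_P$.*

*Proof.* The inner sums in (3) are continuous and bounded, so $F_P(q)\ge\limsup F_{P_n}(q_n)$. For strictly positive $q'$ we have $F_{P_n}(q')\to F_P(q')$, whence $F_P(q)\ge F_P(q')$. Mixing a maximizer with a small multiple of the uniform vector shows that such $q'$ approach the value $F_P^*$. ∎

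## B Proofs for discrete rewards

### B.1 Proof of Theorem 3.1

Write $F=F_{P_n}$ and $F^*=F^*_{P_n}$. All estimates below are uniform in the sample.

**The normalizing constant.** Let $q$ maximize $F$. Expand $e^{nF(q)}$ as a sum over assignments of each observation to a $w\in\mathcal W$ that fits it. An assignment with counts $m_w$ contributes
$$\prod_wq_w^{3m_w/2}b(w)^{-m_w/2}\le\prod_w(m_w/n)^{3m_w/2}b(w)^{-m_w/2}.$$
It induces a partition with at most $|\mathcal W|$ clusters, and the cluster assigned to $w$ has $b_C\le b(w)$. Each partition arises from a bounded number of assignments. Using $m!\ge(m/e)^m$ in (5), we obtain
$$\sum_zW(z)\ge n!\exp\{nF^*-O(\log n)\}. \tag{7}$$

**Labels.** For a set $S$ of cells and an integer $L$, put
$$b_L(S)=\min_w\Big\{b(w)+L\sum_{(x,y)\in S}(y-x^\top w)^2\Big\},$$
with minimizer $w_L(S)$. Let $L\to\infty$. If $S$ is feasible, then $b_L(S)\uparrow b(w_S)$ and $w_L(S)\to w_S$. Otherwise $b_L(S)\to\infty$.

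Fix a small $\eta>0$. Choose $L$ and $\delta\in(0,1)$ so that

- $b_L(S)^{-1/2}\le e^\eta\, b(w_S)^{-1/2}$ and $|w_L(S)-w_S|\le\eta$ for all feasible $S$;
- $\delta(2\beta)^{-1/2}+\max_{S\text{ infeasible}}b_L(S)^{-1/2}\le\eta^{3/2}\min_{w\in\mathcal W}b(w)^{-1/2}$, an empty maximum being zero.

Label a cluster, and each of its members, by the set $S$ of cells that occur at least $L$ times in it. The objective defining $b_C$ dominates the one defining $b_L(S)$, which is strongly convex. Hence
$$b_C\ge b_L(S)+c\,|U_C-w_L(S)|^2, \tag{8}$$
with $c$ independent of $L$.

Let $n_S=nr_S$ count the observations labeled $S$, and let $\iota$ be the sum of $r_S$ over infeasible $S$. For a cluster $C$ with label $S$, define
$$\xi_C=\log\frac{n_S\,b_C}{|C|\,b_L(S)}\ge0,\qquad \Xi=\sum_C\frac{|C|}{2n}\,\xi_C .$$
Then (5) becomes
$$W(z)=e^{-n\Xi}\prod_S\Big(\frac{r_S}{b_L(S)}\Big)^{n_S/2}\prod_C\omega(C)(|C|-1)!. \tag{9}$$

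**Summing over partitions.** Call an observation *stray* if its cell is not in its label. A cluster has at most $L|\mathcal X||\mathcal Y|$ strays. We may therefore bound (9) above by inserting a factor $\delta$ for each stray and a constant factor $\delta^{-L|\mathcal X||\mathcal Y|}$ for each cluster.

Fix $r=(r_S)$ and put $h_S=r_S^{3/2}b_L(S)^{-1/2}$. For a given labeling of the observations, sum over the partitions of each label class using (6), and note that $\prod_Sn_S!\le n!\,e^{o(n)}\prod_Sr_S^{n_S}$. Then sum over labelings. The partitions with proportions $r$ and $\Xi\ge\tau$ have total weight at most
$$n!\,e^{-n\tau+o(n)}\prod_{i=1}^n\Big(\sum_{S\ni(x_i,y_i)}h_S+\delta\sum_Sh_S\Big). \tag{10}$$

Define
$$v_w=\eta+\sum_{S\text{ feasible}:\,w_S=w}r_S,\qquad Z=\sum_wv_w=1-\iota+\eta|\mathcal W|,\qquad q=v/Z .$$
Every cell is fitted by some $w\in\mathcal W$, and $t\mapsto t^{3/2}$ is superadditive. By the choice of $L$ and $\delta$, the $i$-th factor in (10) is thus at most
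$$e^\eta\sum_{w:\,x_i^\top w=y_i}v_w^{3/2}b(w)^{-1/2}.$$
Since $\log Z\le Z-1$, the product in (10) is at most $\exp\{n[F(q)-\iota+\eta(1+2|\mathcal W|)]\}$.

There are polynomially many values of $r$. Comparing with (7), for large $n$ the inequality
$$F^*-F(q)+\iota+\Xi\le\eta\,(2+2|\mathcal W|) \tag{11}$$
holds with posterior probability at least $1-e^{-\eta n/2}$.

**The sampled coefficient.** Assume (11). For feasible labels, $U_C$, $w_L(S)$ and $b_L(S)$ are bounded independently of $\eta$. Hence (8) gives $|U_C-w_L(S)|^2\le K\xi_C$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_C\frac{|C|}nU_C-\mu(q)\Big|\le K(\eta+\iota+\sqrt\Xi)\le K\sqrt\eta .$$

Clusters with $\xi_C>1$ hold a fraction at most $2\Xi$ of the data. Labels with $n_S\le\sqrt n$ hold a fraction $o(1)$. Every other cluster has $b_C/|C|\le e\,b_L(S)/\sqrt n\to0$. Lemma A.1 now gives
$$\mathbb E\big[|\bar w-\mu(q)|\mid z\big]\le K\sqrt\eta+o(1).$$
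Choosing $\eta$ small and applying Markov's inequality proves the first claim. The second follows from Lemma A.2. ∎

### B.2 Proof of Corollary 3.2

Here $b(w)=2+|w|^2$. Denote the inner sum in (3) by $g_q(x,y)$.

**(i)** We have $\mathcal W=\{0,1\}^2$. Let $q^\circ$ put mass $P(y)$ on $(y,y)$. By Jensen's inequality,
$$F_P(q)-F_P(q^\circ)\le\tfrac32\log\sum_{x,y}P(x,y)\big(g_q/g_{q^\circ}\big)^{2/3}(x,y). \tag{12}$$
At the cells $(e_1,1)$ and $(e_2,0)$, the power of the ratio is at most
$$\frac{q_{11}+(4/3)^{1/3}q_{10}}{P(y=1)}\qquad\text{and}\qquad\frac{q_{00}+q_{10}\sqrt{q_{10}/q_{00}}}{P(y=0)}$$
respectively. The other two cells are symmetric.

As $p_1+p_2\to0$, Lemma A.2 gives $q_{00}\to1$ uniformly over maximizers. Also $P(x\mid y=1)\le0.9$. At a maximizer, the sum in (12) is therefore at most
$$q_{00}+q_{11}+\big(0.9\,(4/3)^{1/3}+o(1)\big)(q_{10}+q_{01}).$$
Since $0.9^3\cdot4/3<1$, this forces $q_{10}=q_{01}=0$. Maximizing over the two remaining weights gives $q=q^\circ$.

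**(ii)** Let $H$ be the entropy of $\xi$, and let $\tau$ be the mass that $q$ puts on $\{w_1\ge99\}$, where $b\ge9803$. Use $g_q^{2/3}\le\sum_{x^\top w=y} q_wb(w)^{-1/3}$, followed by Jensen's inequality in each context. This gives
$$F_P(q)+\tfrac32H\le\tfrac34\log\Big[\tau\,9803^{-1/3}\big((1-\tau)2^{-1/3}+\tau\,9803^{-1/3}\big)\Big].$$
The competitor with mass $P(e_j,y)$ on $ye_j$ has $F_P+\frac32H\ge\frac34\log[\frac14(3\cdot10203)^{-1/3}]$. A maximizer must therefore satisfy $\tau(1-0.94\tau)>0.215$, so $\tau<0.78$. Its prediction at $e_1$ is at most $100\tau+1<79$. Apply Theorem 3.1. ∎

### B.3 Proof of Theorem 3.3

Let $\mathcal Y$ be the support of the reward. By compactness, $\sup_{|v|=1}\mathbb P(|x^\top v|\le\delta)\to0$ as $\delta\to0$. The Glivenko–Cantelli theorem for slabs then gives the following, almost surely. For each $c>0$ there is $c'>0$ such that, for large $n$, any $cn$ observations have Gram matrix at least $c'nI$. Fix a data sequence with this property whose reward frequencies converge to their probabilities.

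Put $\eta=\min_y\mathbb P(y)/4$. For an index set $J$ with $|J|\ge(1-\eta)n$, let $Z(J)$ be the sum of (5) over partitions of $J$, keeping $n$ fixed.

**Most observations lie in flat clusters.** Partitioning by reward value gives $Z(J)\ge|J|!\,e^{-Kn}$. By (6), with posterior probability at least $1-e^{-n}$,
$$\sum_C|C|\log\frac{n\,b_C}{2\beta|C|}\le Kn .$$
The terms are nonnegative. So for each $\epsilon>0$, all but $\epsilon n$ observations lie in *tight* clusters, meaning those with $nb_C/|C|\le2\beta e^{K/\epsilon}$.

A tight cluster has bounded $b_C$ and size of order $n$. Order $n$ of its members share some reward $y$. Their squared residuals sum to at most $b_C$, so the Gram bound gives $|U_C-y\mathbf 1|^2=O(1/n)$. It follows that only $O(1)$ members have a different reward.

**Adding an observation.** Take $\epsilon=\eta$. Every $y\in\mathcal Y$ then has a tight cluster. Its predictive law is a Student distribution with scale of order $n^{-1/2}$ and center $y+O(n^{-1/2})$, so its density at $y$ is at least $c\sqrt n$. Adding an observation with reward $y$ to that cluster multiplies (1) by at least $cn^{3/2}$, and hence (5) by at least $cn$. Thus, for a constant $c_1>0$,
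$$Z(J\cup\{i\})\ge c_1n\,Z(J)\qquad(i\notin J). \tag{13}$$

**The remaining clusters.** Let $B=4/c_1^2$. By (13), a given set $C$ of size $m\le\eta n$ with $b_C\ge B$ is a cluster with posterior probability at most $Km^k(m-1)!\,(2n)^{-m}$. There are at most $n^m/m!$ such sets, and $\mathbb E|w_C|\le K\sqrt m$. Their total expected contribution to $|\bar w|$ is $O(1/n)$.

Now take any $\epsilon\le\eta$. Clusters larger than $\eta n$ are tight. Clusters that are not tight and have $b_C<B$ contribute at most $K\epsilon\sqrt B$ in expectation. The tight clusters, which are bounded in number, contribute $\mathbb E[y]\mathbf 1+O(\epsilon)+o_P(1)$. Let $\epsilon\to0$. ∎

## C Proofs for continuous rewards

The data are i.i.d. from $P$, with finitely many contexts and bounded densities $f(y\mid x)$ of bounded support. Put
$$\nu_n=\sum_C\frac{|C|}{n}\delta_{(w_C,\sigma_C)},\qquad D^*=\inf_{G\text{ finitely supported}}\mathbb E\log\frac{f(y\mid x)}{f_G(y\mid x)}.$$
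For each context, fix a finite partition of $\mathbb R$ into bins. Write $G(B\mid x)=\int_Bf_G(y\mid x)\,dy$ and
$$D(G)=\sum_{x,B}P(x,B)\log\frac{P(B\mid x)}{G(B\mid x)} .$$

**Lemma C.1.** *For every $\epsilon>0$, $\mathbb P(D(\nu_n)>D^*+\epsilon)\to0$.*

*Proof.* We follow the argument of Schwartz [1965]. Let $\Lambda_n(G)=\prod_if_G(y_i\mid x_i)/f(y_i\mid x_i)$. For finitely supported $G'$ and $\delta>0$, the prior gives positive probability to the event that $f_G\ge e^{-\delta}f_{G'}$ on the support of $f$. So the prior integral of $\Lambda_n$ is almost surely at least $e^{-nD^*-o(n)}$.

Given the contexts and the bins $B_i$ of the observations, the expectation of $\Lambda_n(G)$ is at most $\prod_iG(B_i\mid x_i)/P(B_i\mid x_i)$. The empirical bin frequencies are at least $(1-o(1))P$, and $\log G(B\mid x)\le0$. Hence this product is at most $e^{-n(D^*+\epsilon/2)+o(n)}$, uniformly on $\{D(G)>D^*+\epsilon/2\}$. By Markov's inequality, the posterior probability of that set tends to zero.

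Given $\nu_n$, the posterior of $G$ is a DP with base measure $\gamma G_0+n\nu_n$. Its mean and variance give $G(B\mid x)-\nu_n(B\mid x)\to0$ in probability. Finally, $D$ is uniformly continuous in the bin probabilities near each of its sublevel sets. ∎

We also need an approximation fact. *A bounded density $h$ of bounded support can be approximated arbitrarily well in Kullback–Leibler divergence by finite Gaussian location mixtures, with any sufficiently small common variance.* To see this, convolve $(1-\delta)h+\delta h_0$ with $\mathcal N(0,\sigma^2)$, where $h_0$ is uniform on a larger interval. On the support of $h$, the result is bounded above and away from zero, and it converges almost everywhere as $\sigma\to0$. The limiting divergence is at most $-\log(1-\delta)$. Then discretize the mixing measure.

The next lemma uses the optimality condition for mixture likelihoods of Lindsay [1983].

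**Lemma C.2.** *Let $Q$ be a finitely supported law on pairs $(x,y)$ whose contexts have an intercept. Let $P$ be obtained by adding $s\xi'$ to the reward, with $\xi'$ as in Scenario A. Let $G^\circ$ be a finitely supported law of $w$ such that $G^\circ(x,y):=G^\circ\{x^\top w=y\}>0$ on the support of $Q$. Suppose that*
$$\lambda(w):=\sum_{(x,y)\in\operatorname{supp}Q:\ x^\top w=y}\frac{Q(x,y)}{G^\circ(x,y)}\le1\quad\text{for all }w,$$
*and that every $w$ with $\lambda(w)=1$ fits a pair in $\operatorname{supp}Q$ with context $x_*$. Then for every $\epsilon>0$ and all sufficiently small $s$,*
$$\limsup_n\mathbb P\Big(\Big|x_*^\top\tilde w-\int x_*^\top w\,dG^\circ\Big|>\epsilon\Big)\le\epsilon .$$

*Proof.* Use the bins $B_y=[y-s,y+s]$ and their complement. Shift $w\sim G^\circ$ along $\mathbf 1$ according to a Gaussian location mixture that approximates the noise. This shows that $D^*\le\sum Q(x,y)\log[Q(y\mid x)/G^\circ(x,y)]$. By Lemmas C.1 and A.1, with limiting probability at least $1-\epsilon$,
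$$\sum Q(x,y)\log\frac{\nu_n(B_y\mid x)}{G^\circ(x,y)}\ge-s,\qquad\int|w|^{1+\alpha}d\nu_n\le K/\epsilon, \tag{14}$$
where $K$ does not depend on $s\le1$.

Take any sequence of measures satisfying (14) with $s\to0$. Along a subsequence, their $w$-marginals converge weakly to some $\nu$, and their means converge too. If $|x^\top w-y|\ge\delta>s$, a Gaussian centered at $x^\top w$ gives $B_y$ mass at most $2s/(\delta-s)$, whatever its variance. So the upper limit of the mass of $B_y$ is at most $\nu(x,y):=\nu\{x^\top w=y\}$. By Jensen's inequality,
$$0\le\sum Q(x,y)\log\frac{\nu(x,y)}{G^\circ(x,y)}\le\log\int\lambda\,d\nu\le0 .$$
Equality forces $\nu(x,y)=G^\circ(x,y)$ on $\operatorname{supp}Q$, and $\lambda=1$ almost surely under $\nu$. Hence $x_*^\top w$ has the same law under $\nu$ and $G^\circ$. For small $s$, (14) therefore places $x_*^\top\bar w$ within $\epsilon/2$ of the stated value. ∎

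**Proof of Theorem 3.4.** Suppose the contexts are linearly independent. Approximate each $f(\cdot\mid x)$ by a finite location mixture, with a common variance. Draw one location per context independently, and choose $w$ so that the values $x^\top w$ equal these locations. This shows that $D^*=0$.

By Lemma C.1, the distribution function of $f_{\nu_n}(\cdot\mid x)$ converges pointwise in probability to the true one. Its $(1+\alpha)$-th moment has bounded expectation, by Lemma A.1. So its mean $x^\top\bar w$ converges to $x^\top\theta$.

Suppose instead that the contexts are dependent, and take a minimal dependent subset $x_0,\dots,x_r$. The intercept implies $r\ge2$. Up to scale there is one relation $\sum_jc_jx_j=0$, and every $c_j$ is nonzero. The values $v_j=c_jx_j^\top w$ are therefore constrained only by $\sum_jv_j=0$.

Define $Q$ as follows, with $p=1/(r+1/8)$.

- Context $x_0$ has probability $p/8$, and each of $x_1,\dots,x_r$ has probability $p$.
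- At $x_1$, $c_1y$ equals $3$ or $-1$, with probabilities $1/4$ and $3/4$.
- At $x_2$, $c_2y=\pm3$ with equal probabilities.
- At all other contexts, $y=0$.

All conditional means are zero. Let $G^\circ$ give weights $\frac13,\frac16,\frac12$ to $(v_1,v_2)=(3,-3),(-1,-3),(-1,3)$, with $v_j=0$ for $j\ge3$.

The terms of $\lambda$ are $3p/8$ for $v_0=0$, $6p/8$ for $v_1=3$, $9p/8$ for $v_1=-1$, and $p$ for each pair at $x_2,\dots,x_r$. If $w$ fits a pair at each of $x_2,\dots,x_r$, it cannot have both $v_0=0$ and $v_1=-1$. Then $\lambda(w)\le(r-1)p+9p/8=1$, and equality requires a fit at $x_1$. Otherwise $\lambda(w)\le(r-2)p+12p/8<1$.

Lemma C.2 applies with $x_*=x_1$. For small $s$, it places $c_1x_1^\top\tilde w$ near $\frac13\cdot3-\frac23=\frac13$ with high probability, although the true mean is zero. ∎

## D Proofs of the regret results

**Proof of Proposition 3.5.** The normal equations give
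$$(A_C+V_0^{-1})(U_C-U_0)=\sum_{i\in C}x_i(y_i-x_i^\top U_0).$$
Hence, for every partition,
$$(A+V_0^{-1})(w^\dagger-\theta_a)=V_0^{-1}(U_0-\theta_a)+\sum_ix_i(y_i-x_i^\top\theta_a)+\sum_C(A_C+V_0^{-1})(w_C-U_C).$$
The middle term is a martingale with bounded increments. Given the data and $z$, the last term is centered, with covariance $\sum_C\mathbb E[\sigma_C^2](A_C+V_0^{-1})$. This is at most $KtI$, because $\mathbb E\sigma_C^2=b_C/(2\alpha+|C|-2)\le K$. The right side thus has second moment at most $Kt$. ∎

**Proof of Theorem 4.1.** We use the symmetry of the contexts, as in the covariate diversity argument of Bastani et al. [2021]. The posterior is unchanged when an observation $(x,y)$ is replaced by $(\zeta x,\zeta y)$. Make this replacement throughout.

Given the past, the sampled coefficients and $u$, the two values of $\zeta$ almost surely lead to different arms. So the arm played is a fair coin, independent of all of these. Conditionally on the sequence of arms, each arm therefore has an i.i.d. sample with context $(1,u)$ and reward $-au+4\xi+s\xi'$. Its size tends to infinity.

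Apply Lemma C.2 with $G^\circ$ uniform on $(4,-a)$ and $(-4,-a)$. Each term of $\lambda$ equals $(1\pm au/2)/4\le3/8$. Both atoms have $\lambda=1$. Any other line meets each of these two lines at most once, so it has $\lambda\le3/4$.

Thus, for small $s$ and with limiting probability at least $1-\delta$, all eight predictions $(1,u)^\top\tilde w_a$ lie within $1/4$ of $-au$. On this event the worse arm is played in every context.

With (4), the arm played is again an independent fair coin. So $\lambda_{\min}(A)\ge ct$, except with probability $Ke^{-ct}$. By Proposition 3.5 and Chebyshev's inequality, the worse arm is played with probability $O(1/t)$. ∎

**Proof of Theorem 4.2.** Here $\mathcal W=\{0,1\}^d$. Let $P_a$ be the law of an observation of arm $a$ under the policy $\varphi$, and let $J_a=\{j:\varphi(e_j)=a\}$, which is nonempty.

*Predictions near $P_a$.* Suppose $q$ charges a $w$ with $w_j=1$ for some $j\notin J_a$. Move that mass to the vector obtained by setting $w_j=0$. This lowers $b$ and fits the same cells of positive probability, so it strictly increases $F_{P_a}$. Hence every maximizer has $\mu(q)_j=0$ outside $J_a$. For $j\in J_a$, finiteness of $F_{P_a}(q)$ gives $\mu(q)_j>0$. By compactness, these coordinates are at least $4\kappa$ for some $\kappa>0$.

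Call a partition of arm $a$ *$\epsilon$-good* if, given it, the following has probability at least $1-\epsilon$: $\tilde w_j>2\kappa$ for all $j\in J_a$, and $\tilde w_j<2\kappa$ for all other $j$. By Theorem 3.1 and Lemma A.2, there is $\rho>0$, independent of $\epsilon$, such that
$$\mathbb P(z\text{ is not }\epsilon\text{-good})\le e^{-c(\epsilon)n}\quad\text{whenever }|P_n-P_a|\le\rho\text{ and }n\ge n_0(\epsilon). \tag{15}$$
When all partitions are $\epsilon$-good, round $t$ deviates from $\varphi$ with conditional probability at most $|\mathcal A|\epsilon+\eta_t$.

*Staying near $P_a$.* Generate a potential reward for every arm in every round. Let $\hat P_t$ be the empirical law of the i.i.d. observations that $\varphi$ would have collected. Let $N_t$ count the deviations from $\varphi$. Choose $\rho'>0$ so small that
$$|\hat P_t-\mathbb E\hat P_t|\le\rho'\quad\text{and}\quad N_t\le\rho't \tag{16}$$
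imply that each arm has at least $ct$ observations, with empirical law within $\rho$ of $P_a$.

Take $\epsilon=\rho'/(4|\mathcal A|)$, and take $t_0$ large enough that $\eta_t\le\rho'/4$ for $t\ge t_0$. Every finite action sequence has positive probability, because $w_{\rm new}$ has full support. So with positive probability, at time $t_0$ we have $N_{t_0}=0$, $|\hat P_{t_0}-\mathbb E\hat P_{t_0}|\le\rho'/2$, and all partitions are $\epsilon$-good. Condition on this event.

Consider the first later time at which (16) fails or a partition is not $\epsilon$-good. Hoeffding's inequality controls $\hat P_t$, Azuma's inequality controls $N_t$ up to that time, and (15) controls the partitions. The probability that such a time exists is at most $K\sum_{t\ge ct_0}e^{-ct}$. This is less than $1/2$ for large $t_0$. Hence (16) holds for all $t\ge t_0$ with positive probability.

On that event, (15) and the Borel–Cantelli lemma show that, for every $\epsilon>0$, all partitions are eventually $\epsilon$-good. The conditional deviation probabilities tend to zero, so $N_t/t\to0$ by the martingale law of large numbers.

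If the arms are not identical, some arm is suboptimal in some context. Since $d\ge|\mathcal A|$, this assignment extends to a surjection $\varphi$. Fatou's lemma then gives $\liminf R_T/T>0$.

Finally, take (4) with $\eta_t=t^{-1/3}$. Forced exploration gives $\lambda_{\min}(A)\ge ct^{2/3}$, except with probability $K\exp(-ct^{2/3})$. By Proposition 3.5, a suboptimal arm is played with probability $O(t^{-1/3})$, so $R_T=O(T^{2/3})$. ∎
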